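# The exact memory threshold for the convergence of a nonmonotone MBFGS algorithm on smooth uniformly convex objective functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Yao and Wei proved that an MBFGS algorithm converges on uniformly convex functions when its nonmonotone linesearch remembers a fixed number of function values. We let the memory bound \(M_k\) grow. For \(n\ge2\) and nondecreasing \(M_k\ge2\), the conclusion \(\liminf\|g_k\|=0\) holds for all runs on all uniformly convex functions with Lipschitz gradient if and only if \(\liminf M_k/\ln k=0\). Sufficiency extends to convex functions with bounded level sets and a Hölder continuous Hessian. Under the same memory condition the iterates converge Q-superlinearly, provided that the Hessian is positive definite and Hölder continuous at the minimizer, the Armijo constant is below \(1/2\), unit steps are preferred and extrapolation is safeguarded. Necessity follows from a \(C^\infty\) counterexample in two variables. In contrast, on uniformly convex functions with Lipschitz gradient and with the usual Wolfe curvature condition, the ordinary BFGS update remains globally convergent for \(M_k=o(k^{1/(n+1)})\).

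*MSC:* 90C30; 90C53; 65K05

*Keywords:* Nonmonotone linesearch; Unbounded memory; MBFGS algorithm; Global convergence; Superlinear convergence

## 1. Introduction

Let \(f:\mathbb R^n\to\mathbb R\) be convex and differentiable, with gradient \(g\). We are concerned with the problem
\[
\min f(x),\qquad x\in\mathbb R^n. \tag{1.1}
\]
The norm is Euclidean, and \(f_k=f(x_k)\), \(g_k=g(x_k)\). Methods of BFGS type solve (1.1) by the iteration
\[
x_{k+1}=x_k+\alpha_kd_k,\qquad B_kd_k=-g_k, \tag{1.2}
\]
\[
B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{s_k^Tz_k}, \tag{1.3}
\]
where \(s_k=x_{k+1}-x_k\). With \(y_k=g_{k+1}-g_k\) and \(\vartheta_k\in[0,1]\), we take
\[
z_k=y_k+\vartheta_kA_ks_k,\qquad A_k=\frac{2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k}{\|s_k\|^2}. \tag{1.4}
\]
The choice \(\vartheta_k\equiv0\) gives the BFGS update, and \(\vartheta_k\equiv1\) gives the MBFGS update of Wei et al. [2,3]. The safeguarded update of Yuan and Wei [4], which uses \(\max\{A_k,0\}\), also has this form.

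The steplength is chosen by the nonmonotone rule of Grippo, Lampariello and Lucidi [5], combined with the curvature condition of Han and Liu [6].

**GLL linesearch.** Fix \(\epsilon_1,\epsilon_2\in(0,1)\) and \(p<1\). Given a memory length \(m_k\), accept \(\alpha_k>0\) if
\[
f_{k+1}\le R_k+\epsilon_1g_k^Ts_k,\qquad R_k=\max_{0\le j\le m_k}f_{k-j}, \tag{1.5}
\]
\[
g_{k+1}^Ts_k\ge\max\{\epsilon_2,\,1-\|s_k\|^p\}\,g_k^Ts_k. \tag{1.6}
\]

Powell [7] proved the global convergence of the monotone BFGS method on convex functions, and Han and Liu [6] extended it to the GLL linesearch. Liu, Yao and Wei [1] treated the MBFGS update. Their Theorem 3.8 gives \(\liminf\|g_k\|=0\) on uniformly convex functions. Their Theorem 4.5 gives a superlinear rate, assuming that the iterates converge. Safeguarded variants for general convex functions appear in [4,8]. In all these results the memory is bounded.

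The recent complexity bounds for BFGS [9–11] concern monotone searches. The general nonmonotone theories [12,13] impose conditions on the directions that (1.3) does not guarantee. On the negative side, BFGS can fail on nonconvex functions [14,15], and DFP can fail on uniformly convex ones [16]. We know of no earlier work that determines how much memory the update (1.3) tolerates.

We answer this question for the MBFGS update. Let \(m_k\le M_k\), where \(M_k\) is nondecreasing. The decisive condition is
\[
\liminf_{k\to\infty}\frac{M_k}{\ln k}=0. \tag{1.7}
\]

1. Under Assumption (A) below, which is weaker than the assumptions of [1], there are \(C,b>0\) such that \(\min_{j<k}\|g_j\|\le Ck^{-b/(4(M_k+1))}\). Hence (1.7) implies global convergence (Theorem 3.5).
2. Under the local conditions and the steplength rule of Assumption (B) in addition, (1.7) implies Q-superlinear convergence (Theorem 4.3). Convergence of the iterates is part of the conclusion.
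3. If \(n\ge2\), \(M_0\ge2\) and (1.7) fails, both conclusions fail for MBFGS on some \(C^\infty\) uniformly convex function (Theorems 5.2 and 5.3). With a fixed memory \(M\), the worst-case number of iterations on one fixed problem is exponential in \(M\) (Corollary 5.4).
4. If \(z_k\) is instead a multiple of \(y_k\), with a factor between two positive constants, that number is polynomial in \(M\) on every uniformly convex function with Lipschitz gradient (Theorem 6.3).

Section 2 states the algorithm. Sections 3 and 4 prove global and superlinear convergence. They build on the trace and determinant argument of [7], the selection of one step per window in [6], and the potential function of Byrd and Nocedal [17]. Section 5 contains the counterexample, and Section 6 treats polynomial memory.

## 2. The algorithm

Let \(M_0\le M_1\le\cdots\) be nonnegative integers.

**Algorithm 2.1 (Nonmonotone MBFGS algorithm with growing memory).**

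**Step 0:** Take \(x_0\in\mathbb R^n\) and a symmetric positive definite \(B_0\). Put \(m_0=0\) and \(k=0\).

**Step 1:** Terminate if \(g_k=0\).

**Step 2:** Compute \(d_k=-B_k^{-1}g_k\).

**Step 3:** Select \(\alpha_k>0\) so that \(x_{k+1}=x_k+\alpha_kd_k\) obeys (1.5) and (1.6).

**Step 4:** Form \(B_{k+1}\) from (1.3) and (1.4).

**Step 5:** Select an integer \(0\le m_{k+1}\le\min\{m_k+1,M_{k+1}\}\), increase \(k\) by one, and return to Step 1.

The algorithm of [1] is the case \(\vartheta_k\equiv1\), \(m_k=\min\{k,M\}\). If \(\epsilon_1<\epsilon_2\) and \(f\) is bounded below, Step 3 is feasible, because every Wolfe step is acceptable. Our results hold for all admissible selections. Asymptotic statements refer to infinite runs.

We write \(p_+=\max\{p,0\}\), \(f^*=\min f\) and
\[
\delta_k=-g_k^Ts_k,\qquad t_k=s_k^Tz_k,\qquad D_k=f_k-f_{k+1}+g_{k+1}^Ts_k,\qquad \beta_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}.
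\]
By (1.4),
\[
A_k\|s_k\|^2=2D_k-y_k^Ts_k,\qquad t_k=(1-\vartheta_k)y_k^Ts_k+2\vartheta_kD_k. \tag{2.1}
\]
The letters \(c\) and \(C\) denote positive constants that are independent of \(k\) and may change from line to line.

## 3. Global convergence

In this section all constants depend only on \(f,x_0,B_0,\epsilon_1,\epsilon_2\) and \(p\). In particular, they do not depend on the memory.

**Assumption (A).**

(i) The function \(f\) is convex, \(g\) is locally Lipschitz, and \(L_0=\{x:f(x)\le f_0\}\) is bounded.

(ii) At least one of the following holds:

- (a) \(f\) is uniformly convex on \(L_0\), that is, \(f-\frac h2\|\cdot\|^2\) is convex there for some \(h>0\);
- (b) \(f\in C^2\), and \(G=\nabla^2f\) is Hölder continuous on \(L_0\) with some exponent \(\nu\in(0,1]\);
- (c) \(\vartheta_kA_k\ge0\) for all \(k\).

Case (c) covers the BFGS update and the update of [4]. Let \(L\) be a Lipschitz constant of \(g\) on the set of points within distance one of \(L_0\). We enlarge \(L\) so that also \(\|g(x)-g(x')\|\le L\) for \(x,x'\in L_0\).

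**Lemma 3.1.** *Under Assumption (A)(i), every \(B_k\) is positive definite, \(R_k\) is nonincreasing, \(x_k\in L_0\), and*
\[
0<\delta_k\le C,\qquad \|s_k\|\le C,\qquad y_k^Ts_k\ge c\|s_k\|^{p_+}\delta_k,\qquad \|z_k\|^2\le2Lt_k. \tag{3.1}
\]

**Proof.** We argue by induction. If \(B_k\) is positive definite, then \(\delta_k>0\) and \(f_{k+1}<R_k\). Since \(m_{k+1}\le m_k+1\), we get \(R_{k+1}\le R_k\le f_0\). Thus \(x_{k+1}\in L_0\), which gives the first two bounds. The third follows from (1.6), written as
\[
y_k^Ts_k\ge\min\{1-\epsilon_2,\|s_k\|^p\}\,\delta_k.
\]

The convex function \(\phi(x)=f(x)-g_{k+1}^Tx\) is minimized at \(x_{k+1}\), and \(\nabla\phi(x_k)=-y_k\). Therefore
\[
\phi(x_{k+1})\le\phi(x_k+y_k/L)\le\phi(x_k)-\|y_k\|^2/(2L),
\]
which says that \(2D_k\ge\|y_k\|^2/L\). Interchanging the two points and adding gives \(y_k^Ts_k\ge\|y_k\|^2/L\). Both \(2D_k\) and \(y_k^Ts_k\) are at most \(L\|s_k\|^2\). By (2.1),
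\[
0<\|y_k\|^2/L\le t_k\le L\|s_k\|^2,
\]
so \(B_{k+1}\) is positive definite. Finally, \(z_k\) and \(y_k\) have the same component orthogonal to \(s_k\). Hence \(\|z_k\|^2\le\|y_k\|^2+t_k^2/\|s_k\|^2\le2Lt_k\). □

**Lemma 3.2.** *Under Assumption (A), there is \(b\in(0,1)\) such that \(t_k\ge c\,\delta_k^{2-b}\) for all \(k\).*

**Proof.** Put \(a=y_k^Ts_k/\|s_k\|^2\in(0,L]\). We first show that, for every sufficiently small \(b>0\),
\[
t_k\ge c\|s_k\|^2a^{2-b}. \tag{3.2}
\]
In case (a) we have \(t_k\ge h\|s_k\|^2\), and in case (c) we have \(t_k\ge a\|s_k\|^2\). Each implies (3.2).

In case (b), let \(\phi(\tau)=s_k^TG(x_k+\tau s_k)s_k/\|s_k\|^2\) for \(\tau\in[0,1]\). Then \(0\le\phi\le L\), and
\[
a=\int_0^1\phi(\tau)\,d\tau,\qquad D_k=\|s_k\|^2\int_0^1\tau\phi(\tau)\,d\tau.
\]
The function \(\phi\) is \(\nu\)-Hölder with a constant \(K\ge L\) independent of \(k\). Let \(\bar\phi=\max\phi\). Then \(\phi\ge\bar\phi/2\) on an interval of length \((\bar\phi/2K)^{1/\nu}\), so \(\bar\phi\le Ca^{\nu/(1+\nu)}\). The integral of \(\phi\) over \([0,a/(2\bar\phi)]\) is at most \(a/2\). Consequently
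\[
\int_0^1\tau\phi(\tau)\,d\tau\ge\frac{a^2}{4\bar\phi}\ge c\,a^{2-\nu/(1+\nu)}.
\]
Together with (2.1), this gives (3.2) for \(b\le\nu/(1+\nu)\).

Now (3.1) and (3.2) yield
\[
t_k\ge c\,\delta_k^{2-b}\|s_k\|^{p_+(2-b)-2+2b}.
\]
Since \(p_+<1\), the last exponent is negative for small \(b\). As \(\|s_k\|\le C\), the lemma follows. □

**Lemma 3.3.** *Let Assumption (A)(i) hold, let \(k\ge1\), and put \(W=M_k+1\). There is a set \(J_k\subset\{0,\dots,k-1\}\) with \(\lfloor k/W\rfloor\) elements such that \(f_{j+1}\ge R_k\) for \(j\in J_k\), and*
\[
\sum_{j\in J_k}\delta_j\le\frac{f_0-f^*}{\epsilon_1},\qquad \prod_{j\in J_k}\delta_j\le\big(Ck^{-1/(2W)}\big)^k. \tag{3.3}
\]

**Proof.** Let \(N=\lfloor k/W\rfloor\). If \(N=0\), take \(J_k=\emptyset\) and note that \(k^{1/(2W)}\le2\).

Otherwise let \(1\le i\le N\). Since \(m_{iW}\le W-1\), there is an index \(j\in[(i-1)W,\,iW-1]\) with \(f_{j+1}=R_{iW}\ge R_k\). By (1.5),
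\[
\epsilon_1\delta_j\le R_j-f_{j+1}\le R_{(i-1)W}-R_{iW}.
\]
Let \(J_k\) consist of one such index for each \(i\). Summation gives the first bound in (3.3). By the arithmetic–geometric mean inequality, the product is at most \((C/N)^N\). Since \(N\ge\max\{1,k/(2W)\}\),
\[
N^N\ge\Big(\frac k{2W}\Big)^{k/(2W)}\ge\Big(\tfrac12k^{1/(2W)}\Big)^k.
\]
This gives the second bound. □

**Lemma 3.4.** *Let Assumption (A)(i) hold, and put \(F_j=(1+\beta_j)t_j/(s_j^TB_js_j)\). For \(k\ge1\),*
\[
\sum_{j<k}\beta_j\le Ck,\qquad\prod_{j<k}F_j\le C^k,\qquad F_j\ge\max\Big\{\frac{t_j\|g_j\|^2}{\delta_j^2},\frac{t_j}{\alpha_j\delta_j}\Big\}. \tag{3.4}
\]

**Proof.** Taking traces in (1.3) and using (3.1), we obtain
\[
\operatorname{Tr}B_k+\sum_{j<k}\beta_j\le\operatorname{Tr}B_0+2Lk.
\]
This proves the first bound. It also gives \(\prod_{j<k}(1+\beta_j)\le C^k\) and \(\det B_k\le(Ck)^n\). The second bound now follows from \(\det B_{j+1}/\det B_j=t_j/(s_j^TB_js_j)\). The third follows from \(B_js_j=-\alpha_jg_j\). □

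**Theorem 3.5.** *Under Assumption (A), Algorithm 2.1 satisfies*
\[
\min_{0\le j<k}\|g_j\|\le C\,k^{-b/(4(M_k+1))},\qquad k\ge1, \tag{3.5}
\]
*where \(C\) and \(b\) do not depend on the memory. In particular, (1.7) implies \(\liminf_{k\to\infty}\|g_k\|=0\).*

**Proof.** Lemmas 3.2 and 3.4 give \(\|g_j\|^2\le CF_j\delta_j^b\). Multiply over \(j<k\), using (3.3) for \(j\in J_k\) and \(\delta_j\le C\) for the other indices. The result is
\[
\prod_{j<k}\|g_j\|^2\le\big(Ck^{-b/(2(M_k+1))}\big)^k,
\]
which implies (3.5). Under (1.7), the right side of (3.5) tends to zero along a subsequence. No \(g_j\) vanishes in an infinite run, so the last assertion follows. □

## 4. Superlinear convergence

Let \(x^*\) be a minimizer of \(f\), and put \(r_k=\|x_k-x^*\|\).

**Assumption (B).**

(i) The function \(f\) is \(C^2\) near \(x^*\), the matrix \(G_*=G(x^*)\) is positive definite, and \(\|G(x)-G_*\|\le C\|x-x^*\|^\nu\) near \(x^*\) for some \(\nu>0\).

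(ii) We have \(\epsilon_1<1/2\), and \(\alpha_k=1\) whenever the unit step satisfies (1.5) and (1.6).

(iii) There is \(\omega\ge1\) such that, for each \(k\), either \(\alpha_k\le\omega\) or \(f(x_k+s_k/\omega)\le f_k\).

Condition (ii) is also used in the proof of [1, Theorem 4.5]. Condition (iii) is not in [1]; we impose it instead of the hypothesis \(x_k\to x^*\) made there. It holds for bounded steplengths. It also holds for any bracketing search that starts from \(1\) and extrapolates, by a factor of at most \(\omega\), only from trial steps that violate (1.6). Indeed, \(f\) decreases along the ray up to such a trial step.

By convexity and (B)(i), if \(r_k\) is small, then \(\{f\le f_k\}\) lies within distance \(Cr_k\) of \(x^*\). So (B)(iii) gives, for small \(r_k\),
\[
\alpha_k\le\omega\qquad\text{or}\qquad\|s_k\|\le Cr_k. \tag{4.1}
\]

**Lemma 4.1.** *If Assumptions (A) and (B) and condition (1.7) hold, then \(x_k\to x^*\).*

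**Proof.** The minimizer is unique, so it suffices to show that \(R_\infty=\lim R_k\) equals \(f^*\). Suppose that \(R_\infty>f^*\). Choose \(\rho_1>0\) so that \(f(x)\ge R_\infty\) implies \(\|x-x^*\|\ge2\rho_1\). Then choose \(\rho\in(0,\rho_1]\) so small that:

- \(G\succeq h_*I\), with \(h_*>0\), within distance \(2\rho\) of \(x^*\);
- for \(r_k\le\rho\), (4.1) holds and its second alternative implies \(\|s_k\|<\rho_1\).

If \(r_j>\rho\), then \(\|g_j\|\ge c\) by compactness. Lemma 3.2 and (3.4) give \(F_j\ge c\delta_j^{-b}\ge c\).

Suppose that \(r_j\le\rho\), and let \(\tau_0=\min\{1,\rho/\operatorname{diam}L_0\}\). The convex function \(\phi(\tau)=f(x_j+\tau s_j)\) has \(\phi''\ge h_*\|s_j\|^2\) on \([0,\tau_0]\). Hence
\[
y_j^Ts_j\ge h_*\tau_0\|s_j\|^2,\qquad 2D_j=2\int_0^1\big(\phi'(1)-\phi'(\tau)\big)\,d\tau\ge h_*\tau_0^2\|s_j\|^2.
\]
Thus \(t_j\ge c\|s_j\|^2\), and \(F_j\ge t_j/\|s_j\|^2\ge c\). If in addition \(j\in J_k\), then \(f_{j+1}\ge R_\infty\), so \(\|s_j\|\ge\rho_1\) and therefore \(\alpha_j\le\omega\). In that case (3.4) gives \(F_j\ge c/\delta_j\ge c\delta_j^{-b}\).

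We have shown that \(F_j\ge c\) for all \(j\), and that \(F_j\ge c\delta_j^{-b}\) for \(j\in J_k\). By Lemmas 3.3 and 3.4,
\[
C^k\ge\prod_{j<k}F_j\ge\big(c\,k^{b/(2(M_k+1))}\big)^k
\]
for every \(k\). This contradicts (1.7). □

**Lemma 4.2.** *Let Assumptions (A)(i) and (B) hold. If \(x_k\to x^*\), then \(r_{k+1}/r_k\to0\), whatever the memory.*

**Proof.** Put \(\tau_k=\max\{r_k,r_{k+1}\}^\nu\). For large \(k\), Taylor's formula gives \(y_k=G_*s_k+O(\tau_k\|s_k\|)\) and \(2D_k=s_k^TG_*s_k+O(\tau_k\|s_k\|^2)\). Hence
\[
z_k=G_*s_k+O(\tau_k\|s_k\|). \tag{4.2}
\]
Let \(\tilde s_k=G_*^{1/2}s_k\) and \(\tilde B_k=G_*^{-1/2}B_kG_*^{-1/2}\). Define
\[
\tilde q_k=\frac{\tilde s_k^T\tilde B_k\tilde s_k}{\|\tilde s_k\|^2},\qquad\tilde\beta_k=\frac{\|\tilde B_k\tilde s_k\|^2}{\tilde s_k^T\tilde B_k\tilde s_k},\qquad\chi_k=(\tilde\beta_k-\tilde q_k)+(\tilde q_k-1-\ln\tilde q_k).
\]
Both terms of \(\chi_k\) are nonnegative. Following [17], let \(\psi(B)=\operatorname{Tr}B-\ln\det B>0\). The trace and determinant formulas, with (4.2), give
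\[
\psi(\tilde B_{k+1})\le\psi(\tilde B_k)-\chi_k+C\tau_k \tag{4.3}
\]
for large \(k\). Since \(\tau_k\to0\), we obtain \(\sum_{j<k}\chi_j=o(k)\).

Along any subsequence on which \(\chi_k\to0\),
\[
\|(\tilde B_k-I)\tilde s_k\|^2/\|\tilde s_k\|^2=\tilde\beta_k\tilde q_k-2\tilde q_k+1\to0.
\]
This is the Dennis–Moré condition [18]. It gives \(g_k=-G_*d_k+o(\|d_k\|)\), and so \(x_k+d_k-x^*=o(r_k)\). It follows that
\[
f(x_k+d_k)-f_k=\big(\tfrac12+o(1)\big)g_k^Td_k,\qquad g(x_k+d_k)^Td_k=o(|g_k^Td_k|).
\]
By (B)(ii), the unit step is eventually taken on this subsequence. Therefore, for each \(\rho\in(0,1)\), there is \(\bar\chi>0\) such that, for large \(k\),
\[
\chi_k\le\bar\chi\quad\Longrightarrow\quad r_{k+1}\le\rho r_k. \tag{4.4}
\]

For all large \(k\) we also have \(\|d_k\|\le C\|g_k\|/\tilde q_k\le Ce^{\chi_k}r_k\). By (4.1), \(r_{k+1}\le Ce^{\chi_k}r_k\). Only \(o(k)\) indices \(j<k\) have \(\chi_j>\bar\chi\), and the sum of these \(\chi_j\) is \(o(k)\). Hence \(\limsup r_k^{1/k}\le\rho<1\), and \(\sum\tau_k<\infty\). Now (4.3) gives \(\sum\chi_k<\infty\). Thus \(\chi_k\to0\), and (4.4) finishes the proof. □

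**Theorem 4.3.** *If Assumptions (A) and (B) and condition (1.7) hold, then the iterates of Algorithm 2.1 converge to \(x^*\) Q-superlinearly.*

**Proof.** Combine Lemmas 4.1 and 4.2. □

## 5. Necessity of the memory condition

In this section \(\vartheta_k\equiv1\). As in [14,15], we construct the iterates first and the function afterwards. The iterates circulate near three collinear points, and most circuits reduce \(\det B_k\) by a large factor. This pays for a step that is almost orthogonal to the gradient once in every logarithmic window, and such a step can climb almost to \(R_k\).

### 5.1. A family of orbits

In \(\mathbb R^2\), let \(J(u,v)=(-v,u)\) and \(s\times w=(Js)^Tw\). Put \(\sigma_k=g_{k+1}^Ts_k\). We have \(s_k^Tz_k=2(f_k-f_{k+1}+\sigma_k)\) and \(s_k\times z_k=s_k\times y_k\). Expanding \(z_k\) in the basis \(s_k,Js_k\) gives
\[
\Phi_{k+1}:=\|s_k\|^2\,z_k\times g_{k+1}=2(f_k-f_{k+1})\,s_k\times g_{k+1}+\sigma_k\,s_k\times(g_k+g_{k+1}). \tag{5.1}
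\]

Fix \(a>2\) with \(a(1-\epsilon_1)>1\), and let \(r=a-1\). For large \(N\), define
\[
\gamma_0=\frac{a-1/N}{a-2+1/N},\qquad\gamma_1=-\frac{Na\gamma_0}{Na+2r},
\]
\[
\ell_0(u,v)=u-1+\gamma_0v,\qquad\ell_1(u,v)=-Nu+\gamma_1v,\qquad\ell_2(u,v)=v,
\]
\[
P_0=(a,0),\qquad P_1=(0,0),\qquad P_2=(1/N,0).
\]
Subscripts of \(\ell\) and \(P\), and all congruences, are taken modulo \(3\).

For a sequence \((x_k)_{k\in\mathbb Z}\) and a number \(\mu\), let \(f_k\) and \(g_k\) denote, for the moment, the value and gradient of \(\ell_k+\frac\mu2\|\cdot\|^2\) at \(x_k\). These define \(z_k,t_k,\delta_k,\sigma_k\) and \(\Phi_k\). The *base orbit* is \(x_k=P_k\) with \(\mu=0\).

Let \(\mu=0\) and write \(\phi=f_k-f_{k+1}\). Formula (5.1) becomes
\[
\Phi_{k+1}=
\begin{cases}
2\phi(Nw-\xi\gamma_1)+(N\xi+\gamma_1w)\big((N-1)w-\xi(\gamma_0+\gamma_1)\big),&k\equiv0,\ s_k=(-\xi,w),\\
2\phi\xi+w\big(\xi(1+\gamma_1)+Nw\big),&k\equiv1,\ s_k=(\xi,w),\\
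\xi\big(2\phi\gamma_0+\xi(1+\gamma_0)\big),&k\equiv2,\ s_k=(\xi,0).
\end{cases} \tag{5.2}
\]
By the choice of \(\gamma_0\) and \(\gamma_1\), all three expressions vanish on the base orbit. Define \(\kappa_k=z_{k-1}^Tg_k/\|g_k\|^2\). On the base orbit, \(z_{k-1}=\kappa_kg_k\), \(\|g_k\|\ge1\), and the values are as follows.

| \(k\bmod3\) | \(f_k\) | \(\delta_k\) | \(\sigma_k\) | \(\kappa_k\) |
|---|---|---|---|---|
| 0 | \(r\) | \(a\) | \(Na\) | \(2(1-1/N)/(a-1/N)\) |
| 1 | \(0\) | \(1\) | \(0\) | \(2+2r/(Na)\) |
| 2 | \(0\) | \(0\) | \(a-1/N\) | \(1-\gamma_1\) |

In particular, every \(\kappa_k\) is positive.

**Lemma 5.1.** *Let \(N\) be sufficiently large. For all sufficiently small \(\mu,\sigma\in\mathbb R\) and \((e_k),(\rho_j),(\eta_j)\in\ell^\infty(\mathbb Z)\), the system*
\[
\Phi_k=e_k,\qquad f_{3j}=r+\rho_j,\qquad\delta_{3j-1}=\eta_j,\qquad\sigma_{3j-2}=\sigma\qquad(j,k\in\mathbb Z) \tag{5.3}
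\]
*has a solution \((x_k)\) that depends continuously on these data in the supremum norm and equals the base orbit when the data vanish.*

**Proof.** Each equation is polynomial in \(\mu\) and in at most two consecutive points, with periodic coefficients. So the system is a smooth equation between spaces of bounded sequences. By the implicit function theorem, it suffices to show that its linearization in \((x_k)\) at the base orbit is invertible.

Let \((u_k,v_k)\) be the increment of \(x_k\), and put \(V_j=v_{3j}\). We solve the linearized system by elimination. In the formulas we omit terms that are bounded linear functions of its right-hand side.

The equations for \(\delta_{3j-1}\), \(\sigma_{3j-2}\) and \(f_{3j}\) give
\[
v_{3j-1}=v_{3j-2}=V_j,\qquad u_{3j}=-\gamma_0V_j.
\]
By the second line of (5.2), the equation for \(\Phi_{3j-1}\) gives
\[
u_{3j-2}=(\gamma_1-1)V_j/N.
\]
The unknown \(u_{3j-1}\) occurs only in the linearized equation for \(\Phi_{3j}\). By the third line of (5.2), its coefficient there is \(-(a-1/N)(1+\gamma_0)\ne0\). That equation therefore determines \(u_{3j-1}\) from \(V_j\).

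It remains to treat \(\Phi_{3j+1}\). At the base orbit, the derivatives of the first line of (5.2) with respect to \(w\), \(\xi\) and \(\phi\) are
\[
K=2rN+N(N-1)a-a\gamma_1(\gamma_0+\gamma_1),\qquad2r\gamma_1,\qquad-2a\gamma_1.
\]
The increments of \(w\), \(\xi\) and \(\phi\) are
\[
V_{j+1}-V_j,\qquad-\gamma_0V_j+(1-\gamma_1)V_{j+1}/N,\qquad-V_{j+1}.
\]
Thus the last equation prescribes \(K'V_{j+1}-K''V_j\), where
\[
K'=K+2\gamma_1\big(a+r(1-\gamma_1)/N\big),\qquad K''=K+2r\gamma_0\gamma_1.
\]
Let \(\gamma=a/(a-2)\). As \(N\to\infty\), we have \(\gamma_0\to\gamma\), \(\gamma_1\to-\gamma\), \(K\to\infty\) and
\[
K'-K''\to2\gamma(r\gamma-a)=2\gamma^2.
\]
Hence \(K'>K''>0\) for large \(N\). The shift is an invertible isometry of \(\ell^\infty(\mathbb Z)\), so a Neumann series inverts the map \(V\mapsto(K'V_{j+1}-K''V_j)_j\). □

### 5.2. The counterexample

**Theorem 5.2.** *Let \(n\ge2\), \(\lambda\in(0,1]\), \(\epsilon_1,\epsilon_2\in(0,1)\) and \(p<1\). There exist a uniformly convex \(f\in C^\infty(\mathbb R^n)\), with a bounded and Lipschitz continuous Hessian, and an infinite run of Algorithm 2.1 with \(\vartheta_k\equiv1\) and*
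\[
m_k=\min\{k,\ 2+\lfloor\lambda\ln(k+1)\rfloor\}, \tag{5.4}
\]
*such that \(\|g_k\|\ge1/2\) for all \(k\). The steplengths are bounded, and the unit step is never acceptable. The same run has all these properties if the windows are enlarged.*

**Proof.** It suffices to take \(n=2\). For \(n>2\), add half the squared norm of the other variables, start them at zero, and make \(B_0\) block diagonal.

We choose, in this order, \(N\) large, \(\eta>0\) small, \(\sigma\in(0,\eta)\) small and \(\Delta_0>0\) small. Constants without a subscript do not depend on \(\eta\), \(\sigma\) or \(\Delta_0\).

*Step 1: the data.* Define the *peak indices* by
\[
k_0=0,\qquad k_{i+1}=k_i+3+3\big\lfloor\tfrac\lambda3\ln(k_i+1)\big\rfloor.
\]
If \(k_i\le k<k_{i+1}\), then \(k-k_i\le m_k\). So every window contains the latest peak. Also \(k_{i+1}-k_i\ge\lambda\ln(k_i+1)\). Counting separately the peaks below and above \(\sqrt k\), we see that the number \(I(k)\) of peaks in \([1,k]\) satisfies
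\[
I(k)\le Ck/\ln(k+1). \tag{5.5}
\]

In (5.3), take \(\mu=\sigma^2\) and
\[
(\rho_j,\eta_j)=
\begin{cases}
\big(\eta/(i+1),\ \sigma^2/(i+1)^2\big)&\text{if }3j=k_i,\\
(-\eta,\ \eta)&\text{otherwise.}
\end{cases}
\]
Let \(e=(e_k)\) range over the compact convex set
\[
\mathcal E=\{e\in\ell^\infty(\mathbb Z):\ e_k=0\text{ for }k<0,\ \ |e_k|\le\sigma^32^{-k}\text{ for }k\ge0\}.
\]
Lemma 5.1 assigns an orbit to each \(e\in\mathcal E\). For small \(\eta\), all these orbits are uniformly as close to the base orbit as we wish. In particular, \(\|g_k\|\ge1/2\), and \(\kappa_k\), \(\|s_k\|\) and \(\|g_k\|\) lie between positive constants. All estimates below are uniform in \(e\).

For \(k\ge0\) we have \(\sigma_{k-1}\ge\sigma\) and \(\delta_k\ge\sigma^2/(k+2)^2\). By (5.1), \(\|z_{k-1}-\kappa_kg_k\|\le C|e_k|\). Therefore
\[
t_{k-1}=\kappa_k\sigma_{k-1}(1+O(\sigma))>0,\qquad-z_{k-1}^Ts_k=\kappa_k\delta_k(1+O(\sigma))>0. \tag{5.6}
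\]
Moreover, \(\delta_j\ge\eta\) unless \(j+1\) is a peak index. By (5.5),
\[
\sum_{j=0}^{k-1}\ln\frac1{\delta_j}\le k\ln\frac1\eta+2I(k)\Big(\ln(k+1)+\ln\frac1\sigma\Big)\le C_\eta k+C_\sigma. \tag{5.7}
\]
Here \(C_\eta\) does not depend on \(\sigma\), because \(I(k)=o(k)\).

*Step 2: the matrices.* For \(\Delta_k>0\), the matrix
\[
B_k=\frac{z_{k-1}z_{k-1}^T+\Delta_k(Js_{k-1})(Js_{k-1})^T}{t_{k-1}} \tag{5.8}
\]
is positive definite. It is the only symmetric matrix with \(B_ks_{k-1}=z_{k-1}\) and \(\det B_k=\Delta_k\). Define \(B_0\) by (5.8), and define the later matrices by (1.3). Then (5.8) holds for all \(k\ge0\) with \(\Delta_k=\det B_k\). By (5.6),
\[
\frac{\Delta_{k+1}}{\Delta_k}=\frac{t_k}{s_k^TB_ks_k}\le\frac{t_kt_{k-1}}{(z_{k-1}^Ts_k)^2}\le C\frac{\sigma_k\sigma_{k-1}}{\delta_k^2}.
\]
Every third \(\sigma_k\) equals \(\sigma\), and the others are bounded. With (5.7), this gives
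\[
\Delta_k\le C'_\sigma\Delta_0\,(C'_\eta\sigma^{2/3})^k,
\]
where \(C'_\eta\) does not depend on \(\sigma\). For small \(\sigma\) we thus have
\[
\Delta_k\le C'_\sigma\Delta_0\,4^{-k}. \tag{5.9}
\]

*Step 3: the search directions.* By (5.8),
\[
t_{k-1}(B_ks_k)\times g_k=(z_{k-1}^Ts_k)(z_{k-1}\times g_k)-\Delta_k\sigma_{k-1}(s_{k-1}\times s_k).
\]
So \(B_ks_k\) is parallel to \(g_k\) exactly when \(e_k=T_k(e)\), where
\[
T_k(e)=\frac{\Delta_k\|s_{k-1}\|^2\sigma_{k-1}(s_{k-1}\times s_k)}{z_{k-1}^Ts_k},\qquad k\ge0.
\]
Put \(T_k(e)=0\) for \(k<0\). By (5.6) and (5.9), \(|T_k(e)|\le C''_\sigma\Delta_0(k+2)^24^{-k}\). Hence \(T\) maps \(\mathcal E\) into itself when \(\Delta_0\) is small.

Each \(T_k\) is continuous, and on \(\mathcal E\) coordinatewise convergence is uniform convergence. So \(T\) is continuous, and Schauder's theorem provides a fixed point. We use its orbit from now on. Then \(B_ks_k=-\alpha_kg_k\) for some scalar \(\alpha_k\). Multiplying by \(s_{k-1}^T\) and using (5.6), we find
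\[
\alpha_k=\frac{\kappa_k\delta_k}{\sigma_{k-1}}(1+O(\sigma)). \tag{5.10}
\]
These numbers are positive and bounded. Thus (1.2) and (1.3) hold for all \(k\ge0\).

*Step 4: the function.* At \(P_0\), the function \(\ell_0\) is strictly the largest of the three affine functions. The same holds for \(\ell_2\) at \(P_2\). At \(P_1\) we have \(\ell_1=\ell_2>\ell_0\). For \(k\ge0\) with \(k\equiv1\), the definition of \(D_k\) and (5.6) give
\[
(\ell_1-\ell_2)(x_k)=D_k-\tfrac\mu2\|s_k\|^2=\tfrac12\big(t_k-\sigma^2\|s_k\|^2\big)\ge c\sigma.
\]
So there is a radius, independent of \(k\ge0\), such that \(\max_i\ell_i=\ell_k\) on the ball of that radius about \(x_k\).

Let \(\varphi\) be a smooth even probability density supported in a sufficiently small ball, and set
\[
f=\varphi*\max\{\ell_0,\ell_1,\ell_2\}+\tfrac{\sigma^2}2\|\cdot\|^2.
\]
This function is smooth and uniformly convex, and its second and third derivatives are bounded. It agrees with \(\ell_k+\frac\mu2\|\cdot\|^2\) near \(x_k\), so \(f(x_k)=f_k\) and \(\nabla f(x_k)=g_k\). It also agrees with \(\ell_2+\frac\mu2\|\cdot\|^2\) on a neighborhood of \(P_2\) that does not depend on \(\eta\) or \(\sigma\).

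*Step 5: the linesearch conditions.* Condition (1.6) holds because \(\sigma_k>0\). For \(k_i\le k<k_{i+1}\), and for any windows at least as long as (5.4),
\[
r+\eta/(i+1)\le R_k\le r+\eta. \tag{5.11}
\]
We check that \(f_{k+1}+\epsilon_1\delta_k\le R_k\).

- If \(k\equiv0\), the left side is close to \(\epsilon_1a<r\).
- If \(k\equiv1\), it is close to \(\epsilon_1<r\).
- If \(k\equiv2\) and \(k+1\ne k_{i+1}\), it equals \(r-\eta+\epsilon_1\eta<r\).
- If \(k+1=k_{i+1}\), it equals \(r+\eta/(i+2)+\epsilon_1\sigma^2/(i+2)^2\le r+\eta/(i+1)\).

Hence the orbit is a run of Algorithm 2.1.

*Step 6: rejection of the unit step.* We use (5.10), (5.11), \(d_k=s_k/\alpha_k\) and \(f\ge\max_i\ell_i\).

If \(k\equiv0\), then \(x_k+d_k\) is close to \((u_N,0)\), where
\[
u_N=a-\frac{(a-1/N)^2}{2(1-1/N)}\to a-\frac{a^2}2<0\qquad(N\to\infty).
\]
For large \(N\) we have \(\ell_1(u_N,0)>r+2\), so (1.5) fails.

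If \(k\equiv1\), let \(\kappa=2+2r/(Na)\). Then \(x_k+d_k\) is close to \((a/\kappa,0)\), so \(f(x_k+d_k)\ge-1\). Also \(-g_k^Td_k\) is close to \(Na/\kappa\). For large \(N\) we have \(\epsilon_1Na/\kappa>r+3\), so (1.5) fails.

If \(k+1\) is a peak index, then \(\alpha_k\le C\sigma\). Hence \(\ell_0(x_k+d_k)\ge c/\sigma-C\), and (1.5) fails for small \(\sigma\).

In the remaining case, \(k\equiv2\) and \(\delta_k=\eta\). Then \(\|d_k\|\le C\sigma/\eta\) and \(-g_k^Td_k\ge c\eta\|d_k\|\). For small \(\sigma\), the trial point stays near \(P_2\), and \(\min\{1-\epsilon_2,\|d_k\|^p\}\ge\|d_k\|\). Therefore
\[
(g(x_k+d_k)-g_k)^Td_k=\sigma^2\|d_k\|^2<c\eta\|d_k\|^2\le\min\{1-\epsilon_2,\|d_k\|^p\}(-g_k^Td_k).
\]
So (1.6) fails. □

The function in Theorem 5.2, and in particular its condition number, depends on \(\lambda\). The steplengths are admissible, but we do not claim that a particular linesearch code returns them.

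**Theorem 5.3.** *Let \(n\ge2\), \(\vartheta_k\equiv1\) and \(2\le M_0\le M_1\le\cdots\). The following statements are equivalent:*

1. *Condition (1.7) holds.*
2. *Every infinite run of Algorithm 2.1 under Assumption (A) satisfies \(\liminf\|g_k\|=0\).*
3. *Every infinite run on a \(C^\infty\) uniformly convex function with bounded Hessian satisfies \(\liminf\|g_k\|=0\).*

*If \(\epsilon_1<1/2\), they are also equivalent to:*

4. *Every infinite run under Assumptions (A) and (B) converges Q-superlinearly to the minimizer.*

**Proof.** Theorems 3.5 and 4.3 show that statement 1 implies the others. If statement 1 fails, then \(M_k\ge c\ln k\) for large \(k\). Since \(M_k\ge2\) for all \(k\), there is \(\lambda\in(0,1]\) with \(2+\lfloor\lambda\ln(k+1)\rfloor\le M_k\) for all \(k\). The run of Theorem 5.2 then violates statements 2 and 3. If \(\epsilon_1<1/2\), it satisfies Assumption (B), so it violates statement 4 as well. □

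The construction also has a consequence for the fixed-memory algorithm of [1].

**Corollary 5.4.** *There are a \(C^\infty\) uniformly convex function on \(\mathbb R^2\), initial data \(x_0,B_0\) and a constant \(C\) with the following property. For every \(M\ge2\), the MBFGS algorithm with \(m_k=\min\{k,M\}\) can keep \(\|g_k\|\ge1/2\) throughout its first \(\lfloor e^{M-2}\rfloor\) iterations, and no run can do so for more than \(C^M\) iterations.*

**Proof.** Take \(\lambda=1\) in Theorem 5.2. The window (5.4) has length at most \(M\) as long as \(k+1\le e^{M-2}\). The upper bound follows from (3.5). □

## 6. Updates that tolerate polynomial memory

We now replace (1.4) by
\[
z_k=\zeta_ky_k,\qquad0<\zeta_-\le\zeta_k\le\zeta_+. \tag{6.1}
\]
Throughout this section we assume (A)(i) and (A)(ii)(a), so \(f\) is uniformly convex on \(L_0\). The choice \(\zeta_k=1\) is BFGS. The choice \(\zeta_k=2D_k/(y_k^Ts_k)\in[h/L,L/h]\) is the update of Y. Yuan [19]. Like MBFGS, it satisfies the interpolation condition \(s_k^TB_{k+1}s_k=2D_k\).

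Lemma 3.3 and the first three bounds in (3.1) do not depend on the form of \(z_k\). The bound \(\sum_{j<k}\beta_j\le Ck\) also remains valid, because \(\|z_k\|^2/t_k\le\zeta_+L\). Put
\[
H_k=B_k^{-1},\qquad u_k=s_k/\|s_k\|,\qquad q_k=u_k^TB_ku_k,\qquad\Pi_k=I-u_ku_k^T,
\]
\[
K_k=H_k-\frac{H_kg_kg_k^TH_k}{g_k^TH_kg_k}=H_k-\frac{u_ku_k^T}{q_k},\qquad X_k=\Pi_kK_k\Pi_k.
\]
Then \(K_kg_k=0\) and \(w^TK_kw=\min_\tau(w+\tau g_k)^TH_k(w+\tau g_k)\ge0\). The angle \(\theta_k\) between \(s_k\) and \(-g_k\) satisfies \(\cos^2\theta_k=q_k/\beta_k\).

Let \(V_k=I-y_ks_k^T/(y_k^Ts_k)\). Since \(s_k^TV_k=0\), the inverse form of (1.3) can be written as
\[
H_{k+1}=V_k^TK_kV_k+\frac{s_ks_k^T}{t_k}=V_k^TX_kV_k+\frac{s_ks_k^T}{t_k}. \tag{6.2}
\]

**Lemma 6.1.** *If \(g_{k+1}\ne0\), then*
\[
K_{k+1}\preceq K_k+\frac{y_k^Ts_k}{\zeta_k\delta_k^2}\,s_ks_k^T.
\]

**Proof.** Given \(w\), let \(\tau=s_k^Tw/\delta_k\) and \(w'=w+\tau g_{k+1}\). Then \(s_k^Tw'=\tau y_k^Ts_k\), and hence \(V_kw'=w+\tau g_k\). By (6.2),
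\[
w^TK_{k+1}w\le w'^TH_{k+1}w'=w^TK_kw+\tau^2y_k^Ts_k/\zeta_k.\qquad\square
\]

**Lemma 6.2.** *For each \(\varepsilon>0\) there are constants \(\Gamma\) and \(C\), independent of the memory, with the following property. If \(\|g_j\|\ge\varepsilon\) for \(0\le j\le k\) and \(S\ge\Gamma^4\), then*
\[
\cos^2\theta_j\ge\Gamma^{-4}S^{-n}
\]
*for all but at most \(C(1+k/S)\) indices \(j<k\).*

**Proof.** We may assume \(k\ge2\). For \(Y\succeq0\), let \(E_m(Y)\) be the \(m\)th elementary symmetric function of its eigenvalues, with \(E_0=1\) and \(E_{-1}=0\). The function \(E_m\) is monotone in \(Y\), and \(E_m(V^TYV)\le\|V\|^{2m}E_m(Y)\). For a unit vector \(u\) and \(\Pi=I-uu^T\), expansion in principal minors gives
\[
E_m(Y+\tau uu^T)=E_m(Y)+\tau E_{m-1}(\Pi Y\Pi).
\]

For \(j<k\), both \(\|V_j\|\) and \(\|s_j\|^2/t_j\) are bounded, by uniform convexity. Also
\[
\frac{(y_j^Ts_j)\|s_j\|^2}{\delta_j^2}\le\frac{C}{\varepsilon^2\cos^2\theta_j}=\frac{C\beta_j}{\varepsilon^2q_j}.
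\]
So (6.2), the definition of \(K_j\) and Lemma 6.1 give a constant \(\Gamma\ge3\) such that
\[
E_m(K_{j+1})\le E_m(H_{j+1})\le\tfrac\Gamma2\big(E_m(X_j)+E_{m-1}(X_j)\big), \tag{6.3}
\]
\[
E_m(X_j)\le q_jE_{m+1}(H_j)\qquad(m<n), \tag{6.4}
\]
\[
E_m(K_{j+1})\le E_m(K_j)+\Gamma(\beta_j/q_j)E_{m-1}(X_j). \tag{6.5}
\]

Define weights \(w_0=1\) and \(w_m=S^{m-n}w_{m-1}\) for \(1\le m\le n\). Let
\[
U_j=\max_{0\le m\le n}w_mE_m(K_j)\ge1.
\]
Since \(E_m(X_j)\le E_m(K_j)\) and \(w_m\le w_{m-1}\), inequality (6.3) gives
\[
w_mE_m(H_{j+1})\le\Gamma U_j,\qquad U_{j+1}\le\Gamma U_j. \tag{6.6}
\]

Call \(j\in[1,k-1]\) a *drop* if \(U_{j+1}\le\Gamma^{-2}U_{j-1}\). Suppose that \(j\in[1,k-1]\) is not a drop, and let \(m\) attain the maximum in \(U_{j+1}\). Then \(m<n\), because \(K_{j+1}\) is singular. By (6.3) and (6.6),
\[
\Gamma^{-2}U_{j-1}<U_{j+1}\le\frac\Gamma2w_mE_m(X_j)+\frac{\Gamma^2}{2S}U_{j-1}.
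\]
As \(S\ge\Gamma^4\), we get \(w_mE_m(X_j)\ge\Gamma^{-3}U_{j-1}\). Now (6.4) and (6.6) yield
\[
1/q_j\le\Gamma^4w_m/w_{m+1}=\Gamma^4S^{n-m-1}.
\]
Substitute this into (6.5), and use \(w_mE_{m-1}(X_j)\le S^{m-n}U_j\). We conclude that
\[
1/q_j\le\Gamma^4S^{n-1},\qquad U_{j+1}\le(1+\Gamma^5\beta_j/S)U_j. \tag{6.7}
\]

Let \(N_d\) be the number of drops, and put \(l_j=\ln(U_{j+1}/U_j)\le\ln\Gamma\). Consider
\[
\Sigma=\sum_{j=1}^{k-1}(l_{j-1}+l_j)=\ln\frac{U_{k-1}U_k}{U_0U_1}.
\]
Since \(w_m\le1\), we have \(\Sigma\ge-C\) with \(C\) independent of \(S\). A drop contributes at most \(-2\ln\Gamma\) to \(\Sigma\). For any other \(j\), (6.7) bounds \(l_j\). It also bounds \(l_{j-1}\), unless \(j=1\) or \(j-1\) is a drop. Hence
\[
-C\le-2N_d\ln\Gamma+(N_d+1)\ln\Gamma+\frac{2\Gamma^5}S\sum_{j<k}\beta_j,
\]
and so \(N_d\le C(1+k/S)\). In addition, at most \(Ck/S\) indices \(j<k\) have \(\beta_j>S\). For every remaining \(j\ge1\), (6.7) gives \(q_j/\beta_j\ge\Gamma^{-4}S^{-n}\). □

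**Theorem 6.3.** *Let Assumptions (A)(i) and (A)(ii)(a) hold, and let Algorithm 2.1 use (6.1). Put*
\[
\varrho=\frac{2-p_+}{2(1-p_+)},
\]
*so that \(\varrho=1\) when \(p\le0\). For each \(\varepsilon>0\) there is \(C_\varepsilon\), independent of the memory, such that*
\[
\min_{0\le j\le k}\|g_j\|\ge\varepsilon\quad\Longrightarrow\quad k\le C_\varepsilon(M_k+1)^{1+n\varrho}.
\]
*In particular, \(\liminf M_k/k^{1/(1+n\varrho)}=0\) implies \(\liminf\|g_k\|=0\).*

**Proof.** By (3.1), \(L\|s_j\|^2\ge c\|s_j\|^{1+p_+}\|g_j\|\cos\theta_j\). Hence
\[
\delta_j=\|s_j\|\,\|g_j\|\cos\theta_j\ge c\,(\|g_j\|\cos\theta_j)^{2\varrho}.
\]
Let \(W=M_k+1\), and apply Lemma 6.2 with \(S\) equal to a sufficiently large constant multiple of \(W\). There are then at most \(C+k/(2W)\) exceptional indices. So at least \(k/(2W)-C-1\) elements of \(J_k\) satisfy \(\delta_j\ge cW^{-n\varrho}\). The first bound in (3.3) gives \(k/(2W)-C-1\le CW^{n\varrho}\), as required. □

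For BFGS and for the update of [19], estimate (4.2) still holds. By the proof of Lemma 4.2, any run of these methods that satisfies Assumption (B) and converges to \(x^*\) does so Q-superlinearly. Theorem 6.3 alone does not give convergence of the iterates, and we do not claim that its exponent is optimal.
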